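\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}

\begin{document}
\title{A Short Proof of the Convergence Rate of the Sample Mean for Heavy-Tailed $\varphi$-Mixing Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the theorem of Tang and Han on the sample mean of $\varphi$-mixing random variables with bounded moments of order $1+\alpha$. We truncate once, at the size of the deviation, and apply Chebyshev's inequality to the main parts and Markov's inequality to the tailed parts. No von Bahr--Esseen inequality, blocking or exponential moment is needed. The resulting bound is stronger than the original one and holds for every sample size.
\end{abstract}

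\section{Introduction}
Series such as daily asset returns are often modelled by dependent random variables $X_k$ which have a moment of order $1+\alpha$ for some $0<\alpha<1$, but possibly no variance. How fast does the sample mean $n^{-1}\sum_{k=1}^nX_k$ of such a series approach its expectation, and how much work is needed to prove it?

We first review the earlier work. For an i.i.d.\ sequence with mean $\mu$ and $\E|X_1-\mu|^{1+\alpha}\leq v$, Bubeck et al.${}^{[2]}$ showed in their appendix that the sample mean exceeds $\mu+x$ with probability at most $3vn^{-\alpha}x^{-1-\alpha}$, and that this order is sharp. Their proof truncates at the level $nx$. Chen et al.${}^{[3]}$ obtained the von Bahr--Esseen moment inequality for pairwise independent variables by integrating a truncation estimate over all levels. For the larger class of strongly mixing sequences, Lovas and Tukora${}^{[6]}$ recently used truncation to get the slower rate $n^{-\alpha/(2+2\alpha)}$.

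Tang and Han${}^{[7]}$ reached the rate $n^{-\alpha/(1+\alpha)}$ for $\varphi$-mixing sequences. They split each variable into a bounded main part and a tailed part, at a level of smaller order than $n^{1/(1+\alpha)}$. For the tailed parts they extend the inequality of Chen et al.\ to $\varphi$-mixing variables. For the main parts they form alternating blocks, bound the exponential moments of the block sums and optimize a Chernoff bound. Both halves use the covariance inequality of Ibragimov${}^{[5]}$.

In this note we show that neither half is needed. When the truncation is made at the level used by Bubeck et al., the triangle inequality is enough for the tailed parts and a variance bound is enough for the main parts. This kind of splitting is classical: it underlies the Marcinkiewicz interpolation theorem, and Dedecker and Fan${}^{[4]}$, among others, use it for martingales. Our contribution is the observation that, together with Ibragimov's inequality, it gives the whole of Theorem 1 of Tang and Han, constants included.

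\section{Deviation bound for the sample mean}
For a random sequence $\{X_k, k\geq 1\}$, write $\mathfrak{F}_j^k=\sigma(X_i,\, j\leq i\leq k)$ and
\[
\varphi(m)=\sup\big\{|\PP(G|F)-\PP(G)|:\ k\geq 1,\ F\in\mathfrak{F}_1^k,\ \PP(F)>0,\ G\in\mathfrak{F}_{k+m}^{\infty}\big\}.
\]
We work under the two conditions of Tang and Han${}^{[7]}$: for some $C>0$, $r>2$ and $0<\alpha<1$,
\begin{gather}
\varphi(m)\leq C(m+1)^{-r}\quad\text{for all } m\geq 1,\label{mix}\\
0<\nu_\alpha=\sup_{k\geq 1}\E|X_k|^{1+\alpha}<\infty.\label{mom}
\end{gather}
Put $s=1+\alpha$ and let $I(\cdot)$ denote the indicator function. Since $\varphi(m)\leq 1$ and $s<2$, condition (\ref{mix}) gives
\[
\varphi_\alpha:=\sum_{m=1}^\infty\varphi(m)^{1/s}\ \leq\ \varphi:=\sum_{m=1}^\infty\varphi(m)^{1/2}<\infty .
\]

Dependence enters only through the following case of Ibragimov's inequality${}^{[5]}$. For completeness we include its standard proof (see Billingsley${}^{[1]}$, Section 20).

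\medskip
\textbf{Lemma 1.} \textit{Let $\xi$ be $\mathfrak{F}_1^k$-measurable and $\eta$ be $\mathfrak{F}_{k+m}^\infty$-measurable, with $|\xi|,|\eta|\leq 1$ and $\E|\xi|^s,\,\E|\eta|^s\leq w$. Then $|\Cov(\xi,\eta)|\leq 2\varphi(m)^{1/s}w$.}

\medskip
\textbf{Proof.} Rounding towards zero on finer and finer grids preserves the hypotheses, so we may assume that $\xi=\sum_iu_iI(F_i)$ and $\eta=\sum_jv_jI(G_j)$ for finite partitions $\{F_i\}\subset\mathfrak{F}_1^k$ and $\{G_j\}\subset\mathfrak{F}_{k+m}^\infty$. The numbers $d_{ij}=\PP(F_i\cap G_j)-\PP(F_i)\PP(G_j)$ satisfy
\[
\sum_j|d_{ij}|\leq 2\varphi(m)\PP(F_i),\qquad \sum_i|d_{ij}|\leq 2\PP(G_j).
\]
For the first bound, apply the definition of $\varphi(m)$ to the union of the $G_j$ with $d_{ij}\geq 0$ and to its complement. The second is the triangle inequality. The exponent $q=s/\alpha$ conjugate to $s$ exceeds $s$, so $\E|\eta|^q\leq w$. H\"older's inequality with the weights $|d_{ij}|$ now gives
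\[
|\Cov(\xi,\eta)|\leq\sum_{i,j}|u_i||v_j||d_{ij}|\leq\big(2\varphi(m)\E|\xi|^s\big)^{1/s}\big(2\E|\eta|^q\big)^{1/q}\leq 2\varphi(m)^{1/s}w.\quad\Box
\]

\medskip
Next we list the constants of Tang and Han. For $c>0$, $\delta\in(0,1)$ and $0\leq\alpha'\leq\alpha$, they are
\begin{gather*}
p=2\log(1/\delta),\qquad \beta=\frac{\alpha r+1}{(1+\alpha)(1+r)},\qquad \gamma=\frac{\alpha r+\alpha'}{(1+\alpha)(1+r)},\\
A=e^{1/4+\sqrt{e}C4^r},\qquad a_1=\sqrt{3c\nu_\alpha(1+4\varphi)},\qquad a_2=2(c_\alpha\nu_\alpha)^{1/(1+\alpha)},\\
c_\alpha=\min_{\varepsilon>0}\Big\{2+\varepsilon+\frac{4(1+4\varphi)}{[1-(1+\varepsilon)^{-1}]^2(1-\alpha)^2}\Big\}.
\end{gather*}
About $c_\alpha$ we need only the evident bound $c_\alpha\geq 4(1+4\varphi)$.

Write $D_n=n^{-1}\sum_{k=1}^n(X_k-\E X_k)$. Inequality (\ref{TH}) below is Theorem 1 of Tang and Han${}^{[7]}$, where it is stated for $n$ beyond a threshold $n_0$.

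\medskip
\textbf{Theorem 1.} \textit{Under (\ref{mix}) and (\ref{mom}), for all $n\geq 1$ and $x>0$,
\begin{equation}
\PP(|D_n|\geq x)\leq\frac{4(1+4\varphi_\alpha)\nu_\alpha}{n^\alpha x^{1+\alpha}}.\label{main}
\end{equation}
In particular, for all $n\geq 1$,
\begin{equation}
\PP\Big(|D_n|\geq a_1\Big(\frac pn\Big)^\beta+a_2\Big(\frac pn\Big)^\gamma\Big)\leq 2A\delta^c+p^{-\alpha}\Big(\frac pn\Big)^{\frac{\alpha-\alpha'}{1+r}},\label{TH}
\end{equation}
and this remains true when both $a_1(p/n)^\beta$ and $2A\delta^c$ are deleted.}

\medskip
\textbf{Proof.} Let $W_k=X_k/(nx)$, so that $\E|W_k|^s\leq w:=\nu_\alpha(nx)^{-s}$. Split $W_k$ into the main part $U_k=W_kI(|W_k|\leq 1)$ and the tailed part $V_k=W_kI(|W_k|>1)$. Since $1<s<2$,
\begin{equation}
U_k^2+|V_k|\leq|W_k|^s.\label{point}
\end{equation}
If $|D_n|\geq x$, then $\sum_{k=1}^n(U_k-\E U_k)$ or $\sum_{k=1}^n(V_k-\E V_k)$ has modulus at least $1/2$. Apply Chebyshev's inequality to the first sum, and Markov's inequality with $\E|V_k-\E V_k|\leq 2\E|V_k|$ to the second. This gives
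\begin{align*}
\PP(|D_n|\geq x)&\leq 4\Var\Big(\sum_{k=1}^nU_k\Big)+4\sum_{k=1}^n\E|V_k|\\
&\leq 4\sum_{k=1}^n\E\big(U_k^2+|V_k|\big)+8\sum_{k=1}^{n}\sum_{m=1}^{n-k}|\Cov(U_k,U_{k+m})|\\
&\leq 4nw+16n\varphi_\alpha w,
\end{align*}
where the last step uses (\ref{point}) and Lemma 1. This is (\ref{main}).

Now take $x=a_2(p/n)^\gamma$. We have $a_2^s=2^sc_\alpha\nu_\alpha\geq 4(1+4\varphi_\alpha)\nu_\alpha$ and $\alpha-s\gamma=(\alpha-\alpha')/(1+r)$. Hence
\begin{equation}
\PP\Big(|D_n|\geq a_2\Big(\frac pn\Big)^\gamma\Big)\leq n^{-\alpha}\Big(\frac pn\Big)^{-s\gamma}=p^{-\alpha}\Big(\frac pn\Big)^{\frac{\alpha-\alpha'}{1+r}},\label{strong}
\end{equation}
which implies (\ref{TH}). \hfill$\Box$

\medskip
\textbf{Remark 1.} The proof of (\ref{main}) uses (\ref{mix}) only to ensure that $\varphi_\alpha<\infty$. So for (\ref{main}), the requirement $r>2$ can be weakened to $r>1+\alpha$.

\medskip
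The rest of this section is not needed for Theorem 1. It relates our argument to the other statements of Tang and Han. For $b>0$, let $Y_k(b)$ and $Z_k(b)$ be the variables $X_kI(|X_k|\leq b)$ and $X_kI(|X_k|>b)$, each centred at its mean.

\medskip
\textbf{Remark 2.} The value of $c_\alpha$ above is the one which Tang and Han fix when proving their Lemma 1, the moment inequality $\E|\sum_{k=1}^nZ_k(b)|^s\leq 2^sc_\alpha\nu_\alpha n$. Nothing is lost by this choice. If that inequality holds for all $b>0$ with some other constant, then letting $b\downarrow 0$ and using Markov's inequality gives (\ref{strong}) with that constant too. The same observation would shorten the original proof, but it would leave the moment inequality to be proved. That proof makes a truncation and covariance estimate at every level, controls the truncated means and integrates over the levels. The proof above needs the estimate at one level only.

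\medskip
Tang and Han also note that, at their truncation level, the rate obtained for the main parts is faster than the one obtained for the tailed parts. Both rates follow from the estimates above.

\medskip
\textbf{Corollary 1.} \textit{Assume (\ref{mix}) and (\ref{mom}), and let $b_n=(n/p)^\lambda$ with $\lambda=(r-1)/[(1+r)(1+\alpha)]$. Then
\[
\E\Big(\frac1n\sum_{k=1}^nY_k(b_n)\Big)^2\leq\frac{(1+4\varphi_\alpha)\nu_\alpha}{p}\Big(\frac pn\Big)^{2\beta},
\]
and (\ref{main}) holds with $n^{-1}\sum_{k=1}^nZ_k(b_n)$ in place of $D_n$. For fixed $\delta$, the two averages are therefore $O(n^{-\beta})$ and $O(n^{-\alpha/(1+\alpha)})$ in probability, and $\beta>\alpha/(1+\alpha)$.}

\medskip
\textbf{Proof.} By Lemma 1 with $w=\nu_\alpha b_n^{-s}$, the sum $\sum_{k=1}^n b_n^{-1}X_kI(|X_k|\leq b_n)$ has variance at most $(1+4\varphi_\alpha)nw$. Multiply by $b_n^2/n^2$ and use $1-\lambda(1-\alpha)=2\beta$ to get the first claim. For the second, apply (\ref{main}) to the sequence $\{X_kI(|X_k|>b_n), k\geq 1\}$, whose moments and mixing coefficients do not exceed those of $\{X_k\}$. \hfill$\Box$

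\medskip
\textbf{Remark 3.} The original proof passes through an exponential estimate for the main parts alone. That intermediate estimate is not part of the theorem, and we neither use nor reprove it.

\medskip
The three corollaries of Tang and Han follow from (\ref{strong}), now without the threshold $n_0$. Setting the right side of (\ref{main}) equal to $\delta$ gives a more direct confidence bound.

\medskip
\textbf{Corollary 2.} \textit{Assume (\ref{mix}) and (\ref{mom}), and let $\E X_k=\mu$ for all $k$. For every $n\geq 1$ and $\delta\in(0,1)$, the inequality
\[
\Big|\frac1n\sum_{k=1}^nX_k-\mu\Big|<\Big(\frac{4(1+4\varphi_\alpha)\nu_\alpha}{\delta n^\alpha}\Big)^{1/(1+\alpha)}
\]
holds with probability at least $1-\delta$.}

\medskip
\textbf{Remark 4.} For independent variables $\varphi_\alpha=0$, and Corollary 2 has the same order in $n$ and $\delta$ as the sharp bound of Bubeck et al.${}^{[2]}$ for the sample mean.

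\section{Conclusion}
The theorem of Tang and Han follows from the pointwise inequality (\ref{point}), Ibragimov's covariance inequality, and the inequalities of Chebyshev and Markov. This argument also removes one term from the deviation, one term from the probability bound, and the restriction to large $n$. It shows moreover that the rate $n^{-\alpha/(1+\alpha)}$ of the independent case persists whenever $\sum_m\varphi(m)^{1/(1+\alpha)}$ is finite.

\end{document}
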